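# The Price of Ignoring the Impurity Function: Tight Exponents for Universal Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum likelihood partition of Nguyen, Le and Nguyen is computed without looking at the impurity function, so its guarantee holds for a whole class of impurities at once. We determine how far a guarantee of this kind can be improved. One partition is compared, for every impurity in a family, with the best $K$-cell partition for that impurity. We fix the optimal probability of correct decoding in $(0,1)$, let the number of labels $N$ grow, and take the worst case over $K$ and the data. With $K$ cells, the best possible ratio is $N^{1/2}$ for all separable concave impurities that vanish on pure cells, $N^{1/9}$ for the Tsallis impurities of order in $[1/2,2]$, and $(\log N)^{1/3}$ for the orders between entropy and the Gini index. Each value is tight up to a factor logarithmic in the ratio. The corresponding maximum likelihood guarantees have order $N$, $N^{1/2}$ and $\log N$. More generally, we find the exact exponent for $K^c$ cells and for every range of orders $[\beta,2]$ with $0<\beta\le1$. In the three cases, a constant ratio takes $\Theta(\log N)$, $\Theta(\sqrt{\log N})$ and $\Theta(\log\log N)$ times as many bits as a quantizer designed for one impurity. The lower bounds are unconditional and already hold for $K=N$. The upper bounds are existence results and do not give efficient algorithms.

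**Index Terms:** Partition, quantization, impurity, Tsallis entropy, simultaneous approximation, lower bound.

## I. Introduction

A quantizer groups $M$ observations into $K$ cells while trying to preserve information about a label that takes $N$ values. Its quality is measured by a concave impurity of the label distribution in each cell. Entropy and the Gini index are the usual choices, and a quantizer is often fixed before anyone knows which measure will matter.

Most approximation results treat one impurity at a time. For entropy, Cicalese and Laber gave an $O(\log^2\min\{N,K\})$-approximation [2] and proved APX-hardness [3]. They also showed that a single dominance rule has guarantees for both entropy and the Gini index [2].

Nguyen, Le and Nguyen [1] extended the latter idea to a class of impurities. Their Algorithm 1 maximizes the probability of decoding the label correctly. Let $e=e^{\max}$ be this maximum. For every concave $f(x)=x\,l(x)$ with $l$ convex and non-increasing, the resulting partition has approximation ratio at most
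$$R_f=\frac{u(e)}{l(e)},\qquad u(e)=f(e)+(N-1)f\Big(\frac{1-e}{N-1}\Big).\tag{1}$$
The algorithm never reads $f$. This raises the question studied here: how much of the loss in (1) is due to the maximum likelihood rule, and how much is unavoidable for any partition that does not depend on $f$?

It is known that exact agreement between objectives is rare. X. Nguyen *et al.* [4] and Duchi *et al.* [5] showed that two losses always select the same quantizers only if their generalized entropies agree up to scaling and an affine term. These results do not give approximation ratios. For Gaussian sources under an unknown quadratic distortion, Harbuzova *et al.* [6] showed that universality costs at most 0.11 bit of rate. For impurities, we find a multiplicative overhead that grows with $N$.

This paper makes four contributions.

- We construct partitions that improve the worst-case order of (1) over a whole family of impurities (Theorems 1–3).
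- We construct instances on which no partition has a better exponent, however it is computed (Theorem 4).
- We determine, up to a constant factor, how many bits are needed for any fixed ratio $\rho>1$ (Theorem 5).
- For $N=K=2$ and $e$ close to 1, we show that keeping a constant Gini ratio can force a ratio $\Omega(R_f)$ for every $f$ (Theorem 6).

Table I summarizes the first three. The exponent $\gamma$ is given in (5).

**Table I.** Worst-case orders for fixed $e$, $\beta$ and $c$. The two "best" columns are tight up to a factor logarithmic in the entry.

| Family | Bound (1) | Best, $K$ cells | Best, $K^c$ cells | $c$ needed for a constant ratio |
|---|---|---|---|---|
| All concave | $N$ | $N^{1/2}$ | $N^{1/(c+1)}$ | $\Theta(\log N)$ |
| Orders $[\beta,2]$, $\beta<1$ | $N^{1-\beta}$ | $N^{\gamma(\beta,1)}$ | $N^{\gamma(\beta,c)}$ | $\Theta(\sqrt{\log N})$ |
| Orders $[1,2]$ | $\log N$ | $(\log N)^{1/3}$ | $(\log N)^{1/(2c+1)}$ | $\Theta(\log\log N)$ |

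Three of our tools are standard. Concave costs are reduced to functions with one breakpoint, as in Goel and Estrin [7]. Solutions are selected at geometrically spaced optimal values, as in work on portfolios of solutions [8]. Lemma 3 is the usual random construction of a list-recoverable code [9]. The main new step is a correspondence between the two sides of the problem. The only obstruction to our upper bound is a certain configuration of straight lines (Lemma 2), and the extremal configurations are realized by joint distributions (Lemma 5).

Section II formulates the problem. Sections III and IV prove the upper and lower bounds. Section V treats partitions that keep the Gini guarantee, Section VI works out an example, and Section VII concludes.

## II. Problem Formulation

### A. Partitions and impurities

An instance consists of an integer $K\ge2$ and a joint distribution of a label $X$, which has at most $N$ values, and an observation $Y$, which has finitely many. A partition $Q$ maps $Y$ to a cell $Z$. Logarithms are natural unless a base is shown.

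Let $\mathcal C$ be the set of nonzero concave functions $f:[0,1]\to[0,\infty)$ with $f(0)=f(1)=0$. For $f\in\mathcal C$, the function $l(x)=f(x)/x$ is non-increasing. The impurity of $Q$ is
$$I_f(Q)=\sum_z p(z)\sum_x f(p(x|z))=\mathbb E\,l(p(X|Z)).$$
By concavity, refining a partition never increases $I_f$. The common refinement of $c$ partitions with $K$ cells has at most $K^c$ cells.

Let $\mathrm{OPT}_f$ be the minimum of $I_f$ over partitions with at most $K$ cells. Let $e$ be the maximum of $e_Q=\sum_z\max_x p(x,z)$ over the same partitions. We assume that $\varepsilon=1-e>0$. The letter $e$ never denotes Euler's number.

**Examples.** The Tsallis impurity [10] of order $\alpha\in(0,2]$ has $f_\alpha(x)=(x^\alpha-x)/(1-\alpha)$. Order 1, taken as a limit, is entropy, and order 2 is the Gini index. Since $l_\alpha''(x)=(2-\alpha)x^{\alpha-3}\ge0$, all these functions meet the conditions of [1]. We write $I_\alpha$ and $\mathrm{OPT}_\alpha$, and put $\mathcal T_\beta=\{f_\alpha:\beta\le\alpha\le2\}$.

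With $\imath=-\log p(X|Z)$, we have
$$I_\alpha(Q)=\int_0^\infty\Pr[\imath>t]\exp((1-\alpha)t)\,dt.\tag{2}$$
So $I_\alpha(Q)$ is non-increasing in $\alpha$. Unless it vanishes identically, it is log-convex in $\alpha$ by Hölder's inequality. Since $I_2(Q)\ge1-e_Q$, we also have
$$\mathrm{OPT}_\alpha\ge\varepsilon\qquad(0<\alpha\le2).\tag{3}$$

### B. Universal partitions

The *ratio of $Q$ on a family* $\mathcal F\subseteq\mathcal C$ is $\sup_{f\in\mathcal F}I_f(Q)/\mathrm{OPT}_f$. The partition $Q$ may depend on the instance and on $\mathcal F$. It may also have more than $K$ cells: with $K^c$ cells, it uses $c$ times as many bits as its competitors.

Let $P_{\mathcal F}(c)$ be the supremum, over all instances with the given $N$ and $e$, of the best ratio on $\mathcal F$ attainable with $K^c$ cells.

For $1>w_1>\dots>w_J>0$, define
$$S(w)=\sum_{j=1}^JS_j,\qquad S_1=\frac1{1-w_1},\qquad S_j=\frac{w_{j-1}+w_j}{w_{j-1}-w_j}\quad(j\ge2).\tag{4}$$
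For $0<\beta<1$, let $1/\gamma(\beta,c)$ be the minimum of $S(w)$ subject to $J=c+1$ and $w_J\ge\beta$.

For $j\ge2$ we have $S_j=\coth\big(\tfrac12\log(w_{j-1}/w_j)\big)$. Since $\coth$ is convex and decreasing on $(0,\infty)$, the minimizer is a geometric progression ending at $\beta$. Hence
$$\frac1{\gamma(\beta,c)}=\min_{\beta<a<1}\Big[\frac1{1-a}+c\coth\frac{\log(a/\beta)}{2c}\Big].\tag{5}$$
The Cauchy–Schwarz inequality and the bound $\coth x\ge1/x$ give, respectively,
$$\frac1{\gamma(\beta,1)}=1+\frac{(1+\sqrt{2\beta})^2}{1-\beta},\qquad\gamma(\beta,c)\le\frac{\log(1/\beta)}{2c^2}.\tag{6}$$
In particular, $\gamma(1/2,1)=1/9$.

**Remark 1.** Maximum likelihood does lose the orders shown for (1) in Table I. Take $e>1/2$, $K=N$, and $N-1$ equally likely observations. Each gives probability $e$ to a common label and $\varepsilon$ to a label of its own. Maximum likelihood forms one cell, of impurity $u(e)$, whereas $\mathrm{OPT}_f=f(e)+f(\varepsilon)$.

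## III. Upper Bounds for Universal Partitions

### A. All concave impurities

**Lemma 1.** Consider a family in $\mathcal C$ indexed by $\theta$ in a compact subset of $\mathbb R$. Suppose that, for every $Q$, the impurity $I_\theta(Q)$ is continuous, non-decreasing in $\theta$, and at most $L$. Suppose also that $\mathrm{OPT}_\theta\ge\varepsilon$. Then some partition with at most $K^c$ cells has ratio at most $\rho=(L/\varepsilon)^{1/(c+1)}$ on the family.

*Proof.* For $1\le i\le c$, let $\theta_i$ be the largest index with $\mathrm{OPT}_{\theta_i}\le\varepsilon\rho^i$, and let $Q_i$ be optimal for it. If there is no such index, let $Q_i$ be any $K$-cell partition. Let $Q$ be the common refinement.

If $\varepsilon\rho^{i-1}\le\mathrm{OPT}_\theta\le\varepsilon\rho^i$ for some $i\le c$, then $\theta\le\theta_i$, so
$$I_\theta(Q)\le I_{\theta_i}(Q_i)\le\varepsilon\rho^i\le\rho\,\mathrm{OPT}_\theta.$$
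Otherwise $\mathrm{OPT}_\theta>\varepsilon\rho^c=L/\rho$, and $I_\theta(Q)\le L$ suffices. ∎

**Theorem 1 (All concave impurities).** Let $\rho_c=((N-1)/\varepsilon)^{1/(c+1)}$. Every instance has partitions whose ratios on $\mathcal C$ are at most

(a) $\rho_1=\sqrt{(N-1)/\varepsilon}$, using $K$ cells;

(b) $\max\{\rho_c,1/\varepsilon\}$, using $K^c$ cells;

(c) $\rho_c$, using $K^{2c}$ cells.

*Proof.* See Appendix A.

### B. Tsallis impurities of order at least $\beta$

Lemma 1 uses only monotonicity. By log-convexity, a common refinement is also good *between* the orders for which its components were chosen. The next lemma quantifies this gain. The decay $c^{-2}$ in (6) is familiar from polygonal approximation of convex functions [11], but we need the exact constant.

**Lemma 2.** Let $0<\beta<1$, let $\Psi$ be a finite nonempty family of functions $[\beta,1]\to[0,\infty)$, and let $g$ be its pointwise minimum. Let $U>0$ and $G=\gamma(\beta,c)U$. There are $\psi_1,\dots,\psi_c\in\Psi$ such that every convex $\chi:[0,1]\to\mathbb R$ with
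$$\chi(0)\le U,\qquad\chi(1)\le0,\qquad\chi\le\min_i\psi_i\ \text{ on }[\beta,1]$$
satisfies $\chi\le g+G$ on $[\beta,1]$.

*Proof.* Suppose that every $c$-tuple fails, for some $\chi$ and at some point $w$. Then $0<w<1$, so $\chi$ has a supporting line $\phi$ at $w$. This line lies below every member of the tuple and satisfies
$$\phi(0)\le U,\qquad\phi(1)\le0,\qquad\phi(w)>g(w)+G.$$
Fix one such line and point for each tuple. Take the lower convex hull of the finitely many points $(w,g(w))$, and let $V$ be the set of abscissae of its vertices.

For each chosen line $\phi$, the difference between $\phi$ and the hull is concave and piecewise linear. Therefore
$$V_\phi=\{v\in V:\phi(v)>g(v)\}$$
is an interval of the ordered set $V$, and it contains a point at which $\phi>g+G$.

No $c$ points $v_1,\dots,v_c\in V$ meet all these intervals. Indeed, choose $\psi_i$ with $\psi_i(v_i)=g(v_i)$. The line of this tuple has $\phi(v_i)\le g(v_i)$ for every $i$.

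For a finite family of intervals, the least number of points meeting them all equals the largest number of pairwise disjoint members. So $J=c+1$ of our intervals are disjoint. We obtain lines $\phi_1,\dots,\phi_J$ and points $1>w_1>\dots>w_J\ge\beta$ with
$$\phi_j(w_j)>g(w_j)+G,\qquad\phi_i(w_j)\le g(w_j)\quad(i\ne j).$$

Since $\phi_1(w_1)>G$ and $\phi_1(1)\le0$, we have $\phi_1(0)>GS_1$. For $j\ge2$, the affine function $\Delta_j=\phi_j-\phi_{j-1}$ exceeds $G$ at $w_j$ and is below $-G$ at $w_{j-1}$. Hence
$$\Delta_j(0)=\frac{w_{j-1}\Delta_j(w_j)-w_j\Delta_j(w_{j-1})}{w_{j-1}-w_j}>GS_j.$$
Summing gives $U\ge\phi_J(0)>GS(w)\ge U$, a contradiction. ∎

**Theorem 2 (Orders in $[\beta,2]$).** Let $0<\beta<1$ and $\gamma=\gamma(\beta,c)$. Every instance has a partition with at most $K^c$ cells whose ratio on $\mathcal T_\beta$ is at most

(a) $2N^\gamma/(\gamma\varepsilon)$;

(b) $(N/\varepsilon)^{\gamma(\beta/2,\,c-1)}$, if $c\ge2$.

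*Proof.* (a) For a partition $Q$, put
$$\psi_Q(\alpha)=\log\mathbb E\big[p(X|Z)^{\alpha-1}\big]=\log\big(1+(1-\alpha)I_\alpha(Q)\big).$$
This function is convex and non-negative on $[0,1]$, with $\psi_Q(0)\le\log N$ and $\psi_Q(1)=0$.

Apply Lemma 2 with $U=\log N$ to the functions of all $K$-cell partitions. Let $Q$ be the common refinement of the $c$ selected partitions, and take $\chi=\psi_Q$. For $\beta\le\alpha<1$, this gives
$$(1-\alpha)I_\alpha(Q)\le N^\gamma\big(1+(1-\alpha)\mathrm{OPT}_\alpha\big).$$
If $\alpha\le1-\gamma$, then (3) bounds the ratio by $N^\gamma(1+1/(\gamma\varepsilon))$. If $\alpha\ge1-\gamma$, then $I_\alpha(Q)\le I_{1-\gamma}(Q)\le N^\gamma/\gamma$, and (3) applies again.

(b) Now put $\psi_Q(t)=\log(I_{2t}(Q)/\mathrm{OPT}_2)$, which is non-negative for $K$-cell partitions and $t\le1$. Apply Lemma 2 with parameters $\beta/2$, $c-1$ and $U=\log(N/\varepsilon)$. Let $Q$ be the common refinement of the selected partitions and a Gini-optimal one.

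If all cells of $Q$ are pure, there is nothing to prove. Otherwise $\chi=\psi_Q$ is convex by (2), and $\chi(1)\le0$. At order 0, formula (2) gives $\mathbb E[1/p(X|Z)]-1\le N$, so $\chi(0)\le U$. The conclusion of Lemma 2 is the claimed bound. ∎

### C. Between entropy and the Gini index

**Theorem 3 (Orders in $[1,2]$).** Every instance has a partition with at most $K^c$ cells whose ratio on $\mathcal T_1$ is at most

(a) $3(2\log N)^{1/(2c+1)}/\varepsilon$;

(b) $((\log N)/\varepsilon)^{1/(c+1)}$.

*Proof.* See Appendix B.

## IV. Matching Lower Bounds

Throughout this section, $e\in(0,1)$ and $m\ge1$ are fixed, and $N\le K\le N^m$. Put $d=\lceil2\log_2K\rceil=\Theta(\log N)$. We take $N$ large enough that $d\ge\max\{32,1/e\}$. A *quantizer* here may be stochastic: it is any channel from $Y$ to $Z$.

### A. The construction

The observation will consist of $J$ independent indices. Each index carries information about its own group of labels, and each group dominates a different impurity. A $K$-cell partition can store any one index. The code in the next lemma ensures that an index is of little use unless it is stored almost completely.

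**Lemma 3.** For every integer $r\ge1$ there is a map $C:[K]\times[d]\to[r]$ with the following property. Say that $H\subseteq[d]\times[r]$ *captures* $a\in[K]$ if it contains at least half of the $d$ pairs $(s,C(a,s))$. Then every $H$ with $|H|\le dr/16$ captures fewer than $2r$ elements.

*Proof.* See Appendix C.

Choose $J>c$, positive masses $p_1,\dots,p_J$ with sum $\varepsilon$, and powers of two $1=n_0<n_1<\dots<n_J$ such that
$$2n_J\max\{d,3^J\}\le N.\tag{7}$$
Put $r_j=n_j/n_{j-1}$, and let $C_j$ be the map of Lemma 3 for $r_j$.

The labels are $x_0$ and $J$ disjoint groups
$$\mathcal X_j=[d]\times[r_j]\times[n_{j-1}],\qquad|\mathcal X_j|=dn_j.$$
There are at most $2dn_J\le N$ labels in all. The observation $Y=(a_1,\dots,a_J)$ is uniform on $[K]^J$. Given $Y$, the label is drawn as follows.

- With probability $e$, $X=x_0$.
- With probability $p_j$, $X=(s,C_j(a_j,s),t)\in\mathcal X_j$, where $s$ and $t$ are independent and uniform.

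Since $d\ge1/e$, the label $x_0$ is the most likely one for every observation. Thus $e^{\max}=e$.

**Lemma 4.** Let $\kappa=(J-c)/(4J)$. For every $f\in\mathcal C$ and every $j$,
$$\mathrm{OPT}_f\le f(e)+p_j\,l\Big(\frac{p_j}{dn_{j-1}}\Big)+\sum_{i\ne j}p_i\,l\Big(\frac{p_i}{dn_i}\Big).\tag{8}$$
For every quantizer $Q$ with at most $K^{c+1}/N$ cells, there is a $j$ such that, for every $f\in\mathcal C$,
$$I_f(Q)\ge\kappa\,p_j\,l\Big(\frac{16p_j}{dn_j}\Big).\tag{9}$$

*Proof.* In every cell of every quantizer, the group $\mathcal X_i$ has conditional mass $p_i$. For (8), take $Z=a_j$. The mass $p_j$ is then uniform on $dn_{j-1}$ labels. Jensen's inequality bounds the contribution of each other group.

For (9), note that $p(x|z)$ does not depend on the last coordinate of $x\in\mathcal X_j$. Let $H_{j,z}$ be the set of pairs $(s,v)$ whose labels $(s,v,t)\in\mathcal X_j$ have conditional probability above $16p_j/(dn_j)$. Each such pair carries mass above $16p_j/(dr_j)$, so $|H_{j,z}|\le dr_j/16$.

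Call $j$ *resolved* at $(y,z)$ if $H_{j,z}$ captures $a_j$. Fix $z$ and a set of $c+1$ indices. By Lemma 3, the fraction of observations $y$ at which all of them are resolved is at most $2^{c+1}n_J/K^{c+1}$. A union bound over cells and index sets gives
$$\Pr[\text{more than }c\text{ indices are resolved at }(Y,Z)]\le\frac{K^{c+1}}N\binom J{c+1}\frac{2^{c+1}n_J}{K^{c+1}}\le\frac{3^Jn_J}N\le\frac12.$$
The expected number of unresolved indices is therefore at least $(J-c)/2$. So some $j$ is unresolved with probability at least $2\kappa$.

Given $(Y,Z)$, the law of $X$ depends only on $Y$. If $j$ is unresolved, then with conditional probability at least $p_j/2$ the label lies in $\mathcal X_j$ and its pair lies outside $H_{j,Z}$. Hence
$$\Pr\Big[p(X|Z)\le\frac{16p_j}{dn_j}\Big]\ge\kappa p_j.$$
Since $l$ is non-negative and non-increasing, (9) follows. ∎

### B. Choosing the sizes and masses

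We now turn the lines in the proof of Lemma 2 into an instance. The value of a line at 0 sets the size of a group, and its value at 1 sets the mass.

**Lemma 5.** Let $J>c$, $1>w_1>\dots>w_J>0$ and $G\ge5$. Suppose that
$$2\exp(GS(w))\max\{d,3^J\}\le N.$$
Then there is an instance with $e^{\max}=e$ on which every quantizer with at most $K^{c+1}/N$ cells has ratio at least $\kappa\exp(G)/224$ at one of the orders $w_1,\dots,w_J$.

*Proof.* Let $\phi_1(\alpha)=G(1-\alpha)/(1-w_1)$. For $j\ge2$, let $\phi_j=\phi_{j-1}+\Delta_j$, where $\Delta_j$ is affine with $\Delta_j(w_j)=G$ and $\Delta_j(w_{j-1})=-G$. Then $\phi_j(0)=G(S_1+\dots+S_j)$. Each $\Delta_i$ is decreasing, so
$$\phi_i(w_j)\le\phi_j(w_j)-G|i-j|.\tag{10}$$

Let $n_j$ be the largest power of two not exceeding $\exp(\phi_j(0))$. Let $p_j=\lambda\exp(\phi_j(1))$, with $\lambda$ chosen so that the masses sum to $\varepsilon$. Then $r_j\ge\exp(GS_j)/2>1$, and (7) holds.

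We have $S_j(1-w_j)\ge1$. For $j\ge2$, this follows from $w_{j-1}(1-w_j)\ge w_{j-1}-w_j$. Consequently,
$$r_j^{1-w_j}\ge\exp(G)/2.\tag{11}$$

Given $Q$, take the index $j$ from (9). Put $\alpha=w_j$ and $W_i=p_i^\alpha(dn_i)^{1-\alpha}$. Since $\phi_i$ is affine,
$$\tfrac12\lambda^\alpha d^{1-\alpha}\exp(\phi_i(\alpha))\le W_i\le\lambda^\alpha d^{1-\alpha}\exp(\phi_i(\alpha)).$$
By (10), it follows that $\sum_{i\ne j}W_i\le5\exp(-G)W_j$.

Now use the identity $(1-\alpha)\,p\,l_\alpha(p/n)=p^\alpha n^{1-\alpha}-p$. Inequalities (8) and (11) give
$$(1-\alpha)\mathrm{OPT}_\alpha\le e^\alpha-1+W_jr_j^{\alpha-1}+\sum_{i\ne j}W_i\le7\exp(-G)W_j.$$
Also $W_j/p_j\ge r_j^{1-\alpha}\ge32$, so (9) gives
$$(1-\alpha)I_\alpha(Q)\ge\kappa(W_j/16-p_j)\ge\kappa W_j/32.$$
Dividing the two bounds proves the lemma. ∎

**Lemma 6.** Let $J>c$, $\sigma\ge2$ and $D=\log(2d/\varepsilon)$. Suppose that
$$D\sigma^{2J-1}\le\tfrac12\log N,\qquad2\max\{d,3^J\}\le\sqrt N.$$
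Then there is an instance with $e^{\max}=e$ on which every quantizer with at most $K^{c+1}/N$ cells has ratio at least $\kappa\sigma/18$ on $\mathcal T_1$.

*Proof.* See Appendix D.

### C. The optimal exponents

**Theorem 4 (Lower bounds).** Fix $e,\beta\in(0,1)$ and integers $c,m\ge1$. For all sufficiently large $N$, every $K$ with $N\le K\le N^m$, and each family below, there is an instance with $e^{\max}=e$ on which every quantizer with at most $K^{c+1}/N$ cells has ratio

(a) $\Omega\big((N/\log N)^{1/(c+1)}\big)$ on $\mathcal C$, and even on its Tsallis members;

(b) $\Omega\big((N/\log N)^{\gamma(\beta,c)}\big)$ on $\mathcal T_\beta$;

(c) $\Omega\big((\log N/\log\log N)^{1/(2c+1)}\big)$ on $\mathcal T_1$.

Since $K^c\le K^{c+1}/N$, the exponents in Theorems 1(b), 2(a) and 3(a) are optimal.

*Proof.* Take $J=c+1$, so that $\kappa$ is a constant and $d\ge3^J$ for large $N$.

For (a) and (b), apply Lemma 5 with $G=\log(N/2d)/S(w)$. For (b), take the sequence $w$ that attains $1/\gamma(\beta,c)$. For (a), take $w_j=(\log N)^{-j}$. Then $S(w)=c+1+O(1/\log N)$, so $G=\log(N/2d)/(c+1)-O(1)$.

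For (c), apply Lemma 6 with $\sigma=((\log N)/2D)^{1/(2c+1)}$, and note that $D=\Theta(\log\log N)$. ∎

**Remark 2.** For $K=N^m$, Theorem 4 allows $K^{c+1-1/m}$ cells. For large $m$, the exponent therefore stays the same until almost another full factor of $K$ is available.

**Theorem 5 (Bits needed for a constant ratio).** Fix $e,\beta\in(0,1)$ and $\rho>1$. As $N\to\infty$, the least $c$ with $P_{\mathcal F}(c)\le\rho$ is
$$\Theta(\log N)\ \text{ for }\mathcal C,\qquad\Theta(\sqrt{\log N})\ \text{ for }\mathcal T_\beta,\qquad\Theta(\log\log N)\ \text{ for }\mathcal T_1.$$

*Proof.* The upper bounds follow from Theorem 1(c), Theorem 2(b) with (6), and Theorem 3(b).

For the lower bounds, take $K=N$ and $J=2c$, so that $\kappa=1/8$. Put $G=\log(1800\rho)$ and $\sigma=145\rho$. Lemmas 5 and 6 then give a ratio above $\rho$ whenever their hypotheses hold. Let $\delta>0$ be a sufficiently small constant, and let $N$ be large.

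- For $\mathcal C$, take $w_j=2^{-j}$. Then $S(w)\le3J$, so Lemma 5 applies for $c\le\delta\log N$.
- For $\mathcal T_\beta$, take $w_j=1-j(1-\beta)/J$. Then $S(w)\le2J^2/(1-\beta)$, so Lemma 5 applies for $c\le\delta\sqrt{\log N}$.
- For $\mathcal T_1$, Lemma 6 applies for $c\le\delta\log\log N$. ∎

## V. Keeping the Gini Guarantee

Maximum likelihood has Gini ratio at most 2 for every $e$ [1]. The partitions of Section III need not keep this property when $e$ is close to 1. With $K$ cells, such a trade-off is unavoidable.

**Theorem 6.** Let $\tau\ge1$ and $0<\varepsilon\le1/(14\tau)$. There is an instance with $N=K=2$ and $e^{\max}=1-\varepsilon$ on which every deterministic two-cell partition with Gini ratio at most $\tau$ has ratio at least $R_f/(10\tau)$ for every $f\in\mathcal C$.

*Proof.* See Appendix E.

**Remark 3.** For $N=2$, we have $R_{f_\alpha}\to e/\varepsilon$ as $\alpha\to0$. Taking $\tau=\varepsilon^{-1/2}$ for small $\varepsilon$ shows that every deterministic two-cell partition of this instance has ratio $\Omega(\varepsilon^{-1/2})$ on $\mathcal C$. So the exponent of $\varepsilon$ in Theorem 1(a) is also optimal.

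## VI. A Numerical Example

Take $K=N$, $c=1$ and $\beta=1/2$. The minimizing orders are $w_1=3/4$ and $w_2=1/2$, with $S(w)=4+5=9$. Ignoring constants and powers of $\log N$, Lemma 5 produces the following groups.

| Group | Labels | Mass | $W$ at order $3/4$ | $W$ at order $1/2$ |
|---|---|---|---|---|
| $\mathcal X_1$ | $N^{4/9}$ | $1$ | $N^{1/9}$ | $N^{2/9}$ |
| $\mathcal X_2$ | $N$ | $N^{-1/3}$ | $1$ | $N^{1/3}$ |

At order $3/4$, storing $a_1$ lowers the impurity from $N^{1/9}$ to $1$. At order $1/2$, storing $a_2$ lowers it from $N^{1/3}$ to $N^{2/9}$. There are $N^2$ equally likely observations and only $N$ cells. By Lemma 4, every quantizer forgoes one of the two savings and so loses $N^{1/9}$.

By Theorem 2, serving the entire range $[1/2,2]$ is no harder, in the exponent, than serving these two impurities.

## VII. Conclusion

For fixed $e^{\max}$, the worst-case maximum likelihood guarantee over all concave impurities can be improved to its square root. Over the orders from entropy to the Gini index, it can be improved to its cube root. No $K$-cell partition that ignores the impurity achieves a smaller exponent, and (5) gives the exact exponent for the intermediate families.

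Our upper bounds use exactly optimal partitions for selected impurities, so they do not retain the running time of [1]. It remains open to close the logarithmic gaps and to determine the joint dependence on $N$ and $1-e^{\max}$.

## Appendix

### A. Proof of Theorem 1

Only finitely many values $p(x|z)$ occur among all partitions of an instance. Replace $f$ by its piecewise linear interpolant at these values, together with 0 and 1. This changes no impurity. The interpolant is concave, so it is a non-negative combination of the functions
$$\min\{\theta x,1-x\}\quad\text{and}\quad\min\{x,\theta(1-x)\},$$
where $\theta\ge1$ ranges over a finite set that does not depend on $f$. The optimum of a sum is at least the sum of the optima. It therefore suffices to bound the ratio on these two families.

Call their impurities $A_\theta$ and $B_\theta$. Both are non-decreasing in $\theta$. Consider a cell whose largest conditional probability is $1-\delta$. Per unit mass, its $B_\theta$ value is
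$$\delta+\min\{1-\delta,\theta\delta\}=\min\{1,(1+\theta)\delta\}.$$
Its $A_\theta$ value is at most $\min\{N-1,(1+\theta)\delta\}$.

For a lower bound, suppose first that the second largest probability $q$ satisfies $\theta q\ge1-q$. Then the $A_\theta$ value is at least $\delta+1-q\ge1$. Otherwise it equals $\min\{\theta,(1+\theta)\delta\}$. Averaging over cells, we obtain
$$1-e_Q\le B_\theta(Q)\le A_\theta(Q)\le(N-1)B_\theta(Q),\qquad B_\theta(Q)\le1.\tag{12}$$

Apply Lemma 1 to $A_\theta$ with $L=N-1$. By (12), every partition has ratio at most $1/\varepsilon$ for $B_\theta$. This proves (b). Applying Lemma 1 to both families and taking the common refinement proves (c).

For (a), let $Q$ be the partition that Lemma 1 gives for $A_\theta$ with $c=1$. If the optimum of $A_\theta$ is at most $\varepsilon\rho_1$, the construction gives $B_\theta(Q)\le A_\theta(Q)\le\varepsilon\rho_1$. Otherwise, (12) shows that the optimum of $B_\theta$ exceeds $\varepsilon\rho_1/(N-1)=1/\rho_1$. In both cases, the ratio for $B_\theta$ is at most $\rho_1$. ∎

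### B. Proof of Theorem 3

Part (b) is Lemma 1 with $\theta=-\alpha$ and $L=\log N$.

For (a), write $h=1/(\alpha-1)\in[1,\infty]$ and
$$F_h(Q)=I_\alpha(Q)=\mathbb E\big[h(1-\exp(-\imath/h))\big].$$
Then $F_h$ is non-decreasing in $h$, and $F_h/h$ is non-increasing. It follows that a partition optimal at $h'$ has ratio at most $\max\{h/h',h'/h\}$ at $h$. Moreover,
$$\tfrac12\min\{h,t\}\le h(1-\exp(-t/h))\le\min\{h,t\}\qquad(t\ge0).\tag{13}$$

Put $\Lambda=2\log N$ and $\rho=\Lambda^{1/(2c+1)}$. Let $Q$ be the common refinement of optimal partitions for $h=\rho^2,\rho^4,\dots,\rho^{2c}$. Its ratio is at most $\rho$ for $\rho\le h\le\Lambda$.

For $h\le\rho$, we have $F_h(Q)\le\rho$, so the ratio is at most $\rho/\varepsilon$.

For $h\ge\Lambda$, use $\Pr[\imath>t]\le N\exp(-t)$ and (13) to obtain
$$F_h(Q)\le\mathbb E\,\imath\le\mathbb E\min\{\imath,\Lambda\}+1/N\le2F_\Lambda(Q)+1.$$
The optimum at $h$ is at least the optimum at $\Lambda$, and at least $\varepsilon$. So the ratio is at most $2\rho+1/\varepsilon\le3\rho/\varepsilon$. ∎

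### C. Proof of Lemma 3

Choose all values $C(a,s)$ independently and uniformly. Fix $H$ and $a$, and let $T$ count the pairs $(s,C(a,s))$ in $H$. Then $T$ is a sum of $d$ independent indicators with total mean at most $d/16$. By Markov's inequality and the inequality of arithmetic and geometric means,
$$\Pr[T\ge d/2]\le4^{-d}\,\mathbb E\big[16^T\big]\le4^{-d}(31/16)^d<2^{-d}.$$
These events are independent for distinct $a$. The probability that some admissible $H$ captures $2r$ elements is therefore less than
$$2^{dr}K^{2r}2^{-2dr}=(K^2/2^d)^r\le1.\qquad∎$$

### D. Proof of Lemma 6

Put $h_0=0$ and $h_j=D\sigma^{2j-1}$ for $j\ge1$. Let $n_j$ be the largest power of two not exceeding $\exp(h_j)$. These numbers increase strictly and satisfy (7). Let $p_j=\lambda\sigma^{1-j}$, where $\lambda\in[\varepsilon/2,\varepsilon]$ makes the masses sum to $\varepsilon$.

Given $Q$, take $j$ from (9) and put $\alpha=1+1/h_j\in[1,2]$. Since $d\ge32$, we have $\log(dn_j/16p_j)\ge h_j$. By (9) and (13),
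$$I_\alpha(Q)\ge\kappa p_jh_j/2.$$

We now bound the terms of (8) in units of $\mu=p_jh_j/\sigma=\lambda D\sigma^{j-1}$. We use (13), the bound $D\ge2$, and
$$\log(d/p_i)\le D+(i-1)\log\sigma\le h_i/\sigma.$$

- The first term is at most $e\log(1/e)\le\varepsilon\le\mu$.
- Group $j$ contributes at most $p_j(h_{j-1}+h_j/\sigma)\le2\mu$.
- The groups $i<j$ contribute at most $\sum_{i<j}2p_ih_i\le4\mu$.
- The groups $i>j$ contribute at most $h_j\sum_{i>j}p_i\le2\mu$.

Thus $\mathrm{OPT}_\alpha\le9p_jh_j/\sigma$, and the ratio is at least $\kappa\sigma/18$. ∎

### E. Proof of Theorem 6

Put $b=3\tau\varepsilon$. Take three observations with joint probability vectors
$$y_1:(1-2b-\varepsilon,\,0),\qquad y_2:(b,\,\varepsilon),\qquad y_3:(0,\,b).$$
Here $2b+\varepsilon\le7\tau\varepsilon\le1/2$.

The maximum likelihood partition $Q=\{\{y_1,y_2\},\{y_3\}\}$ has error probability $\varepsilon$, so $e^{\max}=1-\varepsilon$. Its Gini impurity is at most $2\varepsilon$. Every other partition with at most two cells joins $y_3$ to another observation. Its error probability, and hence its Gini impurity, is at least $b>2\tau\varepsilon$. So only $Q$ can have Gini ratio at most $\tau$.

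The function $f(x)+f(1-x)$ is non-decreasing on $[0,1/2]$. Therefore
$$I_f(Q)\ge(1-b)\,u(e)\ge\tfrac34u(e).$$
Concavity also gives $f(e)\ge2\varepsilon f(1/2)$. The partition $\{\{y_1\},\{y_2,y_3\}\}$ then shows that
$$\mathrm{OPT}_f\le(2b+\varepsilon)\cdot2f(1/2)\le7\tau f(e)\le7\tau\,l(e).$$
The ratio of $Q$ is at least $3R_f/(28\tau)\ge R_f/(10\tau)$. ∎
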